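\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Regret of Edge Service Placement:\\ A Second-Moment Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An application service provider that can afford only a few edge sites must learn where its demand lies while serving it. The SEEN algorithm of Chen, Xu, Ren and Zhou does so with regret $O(T^{(2\alpha+D)/(3\alpha+D)}\log T)$ when the mean demand is $\alpha$-H\"older in a $D$-dimensional context. In this paper, we give a short, self-contained proof of their theorem, for the same algorithm and parameters and with site-dependent $\alpha$ and $D$. The proof uses no concentration inequality, no union bound and no classification of decisions as suboptimal or near-optimal. Its one probabilistic lemma is a variance computation that reduces to $w(w+2k)\le(w+k)^2$. The same proof covers networks with overlapping coverage.
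\end{abstract}

\section{Introduction}
Shared edge platforms let an application service provider (ASP) host its application at small-cell base stations (SBSs), close to its users. If the budget pays for only $b$ of $N$ SBSs, and demand is seen only where the service is hosted, then choosing the sites is a contextual combinatorial multi-armed bandit (CC-MAB) problem. Chen, Xu, Ren and Zhou \cite{seen} proposed an algorithm for it, called SEEN, which averages the observed demand over small hypercubes of contexts. It explores when a relevant hypercube has too few samples and is greedy otherwise. Their main theorem bounds its regret.

Two things make the analysis laborious. Firstly, a decision is a subset of SBSs. The proof in \cite{seen} sorts the $\binom Nb$ subsets into suboptimal and near-optimal ones by a time-varying threshold, and studies three events for each suboptimal subset. Secondly, the number of samples in a hypercube depends on the values of earlier samples. Hence neither Hoeffding's inequality for a fixed sample size nor the usual formula for the variance of a mean applies directly.

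In this paper, we deal with both by staying with expectations throughout. A greedy decision loses at most the sum of the weighted estimation errors, so it suffices to bound the expected error in one hypercube. SEEN is greedy only when the sample count $C$ has reached a threshold $K$, and then $1/C\le2/(K+C)$. With the shifted denominator $K+C$, the second moment of the averaged noise is at most $\sigma^2/K$ under every sampling rule, where $\sigma^2$ bounds the variance of one sample. This takes a one-step induction, and the theorem follows.

Section~\ref{sec:related} compares the argument with earlier ones. Sections~\ref{sec:model} and~\ref{sec:seen} give the model, the algorithm and the theorem. Section~\ref{sec:overlap} treats overlapping coverage, and Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

\section{Related Work}\label{sec:related}
SEEN descends from the contextual learners of Tekin and van der Schaar \cite{tekin} and M\"uller et al.\ \cite{muller}, which combine a uniform partition with a control function. The division of regret into exploration, suboptimal and near-optimal parts comes from this line of work and persists in other CC-MAB analyses \cite{volatile,yang}. We take the count of exploration slots and the H\"older estimate within a hypercube from \cite{seen,tekin,muller}, and replace the rest. Adaptive discretization gives a better exponent in a related model \cite{nika}, but with a different algorithm.

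The shortest alternative known to us is the clean-event method \cite{slivkins}, versions of which are used for related partition-based algorithms in \cite{klos,turgay}. It shows that all estimates are accurate with high probability and then compares the greedy decision with the optimal one. We use the same standard comparison. However, a clean-event proof also needs an exponential tail inequality, a tuned confidence radius, a union bound or martingale argument for the random sample size, and a separate charge for the failure event. Lemma~\ref{lem:noise}, proved from scratch, replaces all four. Regret is also bounded through squared estimation error in the analysis of $\varepsilon$-greedy \cite{foster}. That argument needs every action to have positive probability in every round, which fails for SEEN.

Weighting the square of a martingale by a decreasing sequence is a classical device, found in H\'ajek and R\'enyi \cite{hajek} and Chow \cite{chow}. Dubins and Freedman \cite{dubins} normalize martingales by their accumulated conditional variance. Lemma~\ref{lem:noise} is an estimate of this kind, and we do not claim it as a new inequality. Shin, Ramdas and Rinaldo \cite{shin} bound the risk of bandit sample means under more general forms of adaptivity, assuming higher moments. Our contribution is the observation that the elementary second-moment estimate is all that the theorem of \cite{seen} needs.

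\section{System Model}\label{sec:model}
\subsection{Edge System and Service Demand}
We recall the model of \cite{seen}. The SBSs are indexed by $\mathcal N=\{1,\dots,N\}$ and the time slots by $t=1,\dots,T$. In slot $t$, SBS $n$ covers a set $\mathcal M_n^t$ of at most $M^{\max}$ users. Until Section~\ref{sec:overlap}, different SBSs cover disjoint sets. User $m\in\mathcal M_n^t$ has a context $x_{n,m}^t\in\mathcal X_n=[0,1]^{D_n}$, and serving one of its tasks at SBS $n$ reduces the delay by $\tilde u_{n,m}^t\in[0,\tilde u^{\max}]$.\footnote{If negative values with $|\tilde u_{n,m}^t|\le\tilde u^{\max}$ are allowed, the first term of \eqref{eq:main} doubles and nothing else changes.} The sequence of users, contexts and delay reductions is arbitrary. It is nonrandom, as in \cite{seen}, where regret is averaged over decisions and demands only.

Having seen these data for slot $t$, the ASP rents a set $\mathcal S^t$ of $b$ SBSs. It then observes the demand $d_m^t\in[0,d^{\max}]$ of each user they cover. Let $\mathcal F_t$ be the history up to and including the choice of $\mathcal S^t$. Given $\mathcal F_t$, the demands $d_m^t$, $m\in\mathcal M_n^t$, are independent with means $\mu_n(x_{n,m}^t)$, where $\mu_n$ is unknown. Put $\sigma=d^{\max}/2$. Since $|d_m^t-\sigma|\le\sigma$, each demand has conditional variance at most $\sigma^2$.

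\subsection{ASP Utility and Oracle Benchmark}
A decision $\mathcal S$ activates the SBS--user pairs $\mathcal A^t(\mathcal S)=\{(n,m):n\in\mathcal S,\ m\in\mathcal M_n^t\}$, of which there are at most $bM^{\max}$. Its expected utility is
\begin{equation}\label{eq:utility}
U^t(\mathcal S)=\sum_{(n,m)\in\mathcal A^t(\mathcal S)}\tilde u_{n,m}^t\,\mu_n(x_{n,m}^t).
\end{equation}
The oracle rents a $b$-element set $\mathcal S^{*t}$ that maximizes $U^t$. The regret is
\begin{equation}
R(T)=\sum_{t=1}^T\E[r_t],\qquad r_t=U^t(\mathcal S^{*t})-U^t(\mathcal S^t).
\end{equation}

\section{CC-MAB for Edge Service Placement}\label{sec:seen}
\subsection{Algorithm Structure}
SEEN cuts each $\mathcal X_n$ into $h_{n,T}^{D_n}$ hypercubes of side $1/h_{n,T}$. Write $p_{n,m}^t$ for the one containing $x_{n,m}^t$. For a hypercube $p$ of SBS $n$, the counter $C_n^t(p)$ is the number of demands recorded in $p$ before slot $t$, and $\hat d_n^t(p)$ is their average (arbitrary if there are none). The estimated utility $\hat U^t$ is \eqref{eq:utility} with $\hat d_n^t(p_{n,m}^t)$ in place of $\mu_n(x_{n,m}^t)$. Given increasing control functions $K_n$, SBS $n$ is \emph{under-explored} in slot $t$ if
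\begin{equation}\label{eq:ue}
C_n^t(p_{n,m}^t)<K_n(t)\quad\text{for some }m\in\mathcal M_n^t.
\end{equation}
Algorithm~\ref{alg:seen} states the decision rule. Ties may be resolved in any way.

\begin{algorithm}[htb]
\caption{SEEN \cite{seen}}\label{alg:seen}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Let $q$ be the number of SBSs satisfying \eqref{eq:ue}.
\If{$q>0$} \Comment{\textit{Exploration}}
\State Rent $\min(q,b)$ under-explored SBSs at random.
\State Spend any remaining budget on the other SBSs of highest estimated utility.
\Else \Comment{\textit{Exploitation}}
\State Rent a $b$-element set that maximizes $\hat U^t$.
\EndIf
\State For each $n\in\mathcal S^t$ and $m\in\mathcal M_n^t$, record $d_m^t$ in $p_{n,m}^t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Regret}
The smoothness hypothesis is that of \cite{seen}. Norms are Euclidean and logarithms are natural.

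\begin{assumption}[H\"older Condition]\label{as:holder}
Each SBS $n$ has constants $L_n,\alpha_n>0$ with $|\mu_n(x)-\mu_n(x')|\le L_n\|x-x'\|^{\alpha_n}$ for all $x,x'\in\mathcal X_n$.
\end{assumption}

A hypercube of SBS $n$ has diameter $\sqrt{D_n}/h_{n,T}$. The mean demand therefore varies within any hypercube by at most
\[
\beta=\max_n L_n\big(\sqrt{D_n}/h_{n,T}\big)^{\alpha_n}.
\]
Let $\rho_n=\frac{2\alpha_n+D_n}{3\alpha_n+D_n}\in(\frac23,1)$, and let $\bar n$ be any maximizer of $\rho_n$.

\begin{theorem}[Bound for $R(T)$]\label{thm:main}
Under Assumption~\ref{as:holder}, SEEN with $K_n(t)=t^{\frac{2\alpha_n}{3\alpha_n+D_n}}\log t$ and $h_{n,T}=\lceil T^{\frac1{3\alpha_n+D_n}}\rceil$ satisfies, for every $T\ge1$,
\begin{equation}\label{eq:main}
R(T)\le\tilde u^{\max}M^{\max}\bigg[b\,d^{\max}\Big(1+\sum_n h_{n,T}^{D_n}\lceil K_n(T)\rceil\Big)+2b\beta T+2d^{\max}\sum_nT^{\rho_n}\bigg].
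\end{equation}
In particular, the leading order of $R(T)$ is $O\big(bN\tilde u^{\max}M^{\max}d^{\max}2^{D_{\bar n}}T^{\rho_{\bar n}}\log T\big)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The last assertion is Theorem~1 of \cite{seen}. The finite-horizon bound derived there has a term proportional to $\binom Nb$, which is absent from \eqref{eq:main}.

The same proof gives two extensions. First, the demands may be unbounded, as long as their means lie in $[0,d^{\max}]$ and their variances are at most $\sigma^2$. Second, no tail probabilities have to be summed, so the factor $\log t$ can be deleted from $K_n(t)$. Then \eqref{eq:main} still holds and gives $R(T)=O(T^{\rho_{\bar n}})$.

\section{Edge Service Placement with Overlapping Coverage}\label{sec:overlap}
In the overlapping model of \cite{seen}, the sets $\mathcal M_n^t$ may intersect, and the demand model of Section~\ref{sec:model} holds at each SBS covering a user. A user covered by rented SBSs is served by the one with the best channel, the channel gains being part of the given data. Thus $\mathcal A^t(\mathcal S)$ in \eqref{eq:utility} now consists of the pairs $(n,m)$ such that $n$ serves $m$ when $\mathcal S$ is rented. The oracle maximizes $U^t$ over $|\mathcal S|\le b$.

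The algorithm SEEN-O of \cite{seen} keeps the test \eqref{eq:ue}. When it explores, it rents $\min(q,b)$ under-explored SBSs, and its use of the remaining budget does not matter here. When it exploits, it maximizes $\hat U^t$ over $|\mathcal S|\le b$ by solving a disjunctively constrained knapsack problem. The demand of a served user is recorded at every SBS covering that user. The following result recovers Theorem~2 of \cite{seen}.

\begin{theorem}[Regret Bound for SEEN-O]\label{thm:overlap}
Theorem~\ref{thm:main} remains true for SEEN-O in the overlapping model.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:overlap}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We derived the regret bounds of SEEN and SEEN-O from a count of exploration slots and one second-moment estimate. Like the theorems of \cite{seen}, the argument concerns expected regret along an arbitrary fixed sequence of contexts. For high-probability guarantees, or for contexts that react to past demands, exponential inequalities remain the natural tool.

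\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $Z_n^t(p)$ be the sum of the noise terms $d_m^s-\mu_n(x_{n,m}^s)$ over the $C_n^t(p)$ demands recorded in hypercube $p$ of SBS $n$ before slot $t$. We first bound this sum.

\begin{lemma}[Bound for the Noise]\label{lem:noise}
For fixed $n$, $p$, $t$ and $K>0$,
\[
\E\bigg[\Big(\frac{Z_n^t(p)}{K+C_n^t(p)}\Big)^2\bigg]\le\frac{\sigma^2}{K}.
\]
\end{lemma}
\begin{proof}
Write $Z_s=Z_n^s(p)$, $w_s=K+C_n^s(p)$ and $\Phi_s=Z_s^2/w_s^2+\sigma^2/w_s$. The history $\mathcal F_s$ determines $Z_s$, $w_s$ and the $k\ge0$ users whose demands will be recorded in $p$ in slot $s$. Given $\mathcal F_s$, their noise terms are independent and centered, with variances at most $\sigma^2$. Hence
\[
\E[\Phi_{s+1}\mid\mathcal F_s]\le\frac{Z_s^2+k\sigma^2}{(w_s+k)^2}+\frac{\sigma^2}{w_s+k}
=\frac{Z_s^2}{(w_s+k)^2}+\sigma^2\frac{w_s+2k}{(w_s+k)^2}\le\Phi_s,
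\]
because $w_s(w_s+2k)\le(w_s+k)^2$. Thus $\E[Z_t^2/w_t^2]\le\E[\Phi_t]\le\Phi_1=\sigma^2/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Exploration.} An exploration slot rents some under-explored SBS $n$, so it raises a counter of that SBS whose value is below $K_n(T)$. This can happen to each counter at most $\lceil K_n(T)\rceil$ times. There are therefore at most $\sum_nh_{n,T}^{D_n}\lceil K_n(T)\rceil$ exploration slots. For these slots and for slot $1$, we use $r_t\le b\tilde u^{\max}M^{\max}d^{\max}$. This gives the first term of \eqref{eq:main}.

\emph{Exploitation.} For $t\ge2$, $n\in\mathcal N$ and $m\in\mathcal M_n^t$, put $p=p_{n,m}^t$ and define, whatever the phase,
\[
e_{n,m}^t=\frac{2|Z_n^t(p)|}{K_n(t)+C_n^t(p)}.
\]
Since $p$ is nonrandom, Lemma~\ref{lem:noise} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:noise}
\E[e_{n,m}^t]\le d^{\max}K_n(t)^{-1/2}.
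\end{equation}

Suppose slot $t\ge2$ exploits. Then $C_n^t(p)\ge K_n(t)>0$, and every demand recorded in $p$ has mean within $\beta$ of $\mu_n(x_{n,m}^t)$. So
\[
|\hat d_n^t(p)-\mu_n(x_{n,m}^t)|\le\beta+\frac{|Z_n^t(p)|}{C_n^t(p)}\le\beta+e_{n,m}^t.
\]
Since $\hat U^t(\mathcal S^t)\ge\hat U^t(\mathcal S^{*t})$, we obtain
\begin{equation}\label{eq:greedy}
r_t\le(U^t-\hat U^t)(\mathcal S^{*t})-(U^t-\hat U^t)(\mathcal S^t)
\le\tilde u^{\max}\Big(2bM^{\max}\beta+\sum_n\sum_{m\in\mathcal M_n^t}e_{n,m}^t\Big).
\end{equation}
In the last step, pairs activated by both decisions cancel, and at most $2bM^{\max}$ distinct pairs remain.

The right-hand side of \eqref{eq:greedy} is nonnegative in either phase. The expected regret of the exploitation slots $t\ge2$ is thus at most the sum of its unconditional expectations over $t=2,\dots,T$. This gives the other two terms of \eqref{eq:main}, by \eqref{eq:noise} and
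\[
\sum_{t=2}^TK_n(t)^{-1/2}=\sum_{t=2}^T\frac{t^{\rho_n-1}}{\sqrt{\log t}}\le\frac{T^{\rho_n}}{\rho_n\sqrt{\log2}}\le2T^{\rho_n}.
\]

\emph{Leading order.} For every $T\ge1$,
\[
\beta T\le\max_nL_nD_n^{\alpha_n/2}T^{\rho_n},\qquad
h_{n,T}^{D_n}\lceil K_n(T)\rceil\le2^{D_n}T^{\rho_n}(1+\log T).
\]
Moreover, $h_{n,T}^{D_n}\lceil K_n(T)\rceil\sim T^{\rho_n}\log T$ as $T\to\infty$. Hence \eqref{eq:main} yields
\[
R(T)\le(1+o(1))\,bN\tilde u^{\max}M^{\max}d^{\max}\,T^{\rho_{\bar n}}\log T,
\]
which implies the stated order.
\end{proof}

\section{Proof of Theorem~\ref{thm:overlap}}\label{app:overlap}
\begin{proof}
Besides the demand model and the test \eqref{eq:ue}, Appendix~\ref{app:main} uses three facts, and each holds for SEEN-O.

Lemma~\ref{lem:noise} needs the demands recorded in a hypercube in slot $s$ to come from distinct users determined by $\mathcal F_s$. For hypercube $p$ of SBS $n$, these are now the users $m\in\mathcal M_n^s$ with $x_{n,m}^s\in p$ who are covered by some SBS in $\mathcal S^s$.

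The exploration count needs the rental of an under-explored SBS $n$ to raise a counter satisfying \eqref{eq:ue}. The user in \eqref{eq:ue} is covered by $n$, so it is served by some rented SBS, and its demand is recorded at $n$.

Finally, \eqref{eq:greedy} needs each decision to activate at most $bM^{\max}$ pairs, and exploitation to maximize $\hat U^t$ over a family containing $\mathcal S^{*t}$. Both hold by the definitions in Section~\ref{sec:overlap}. The proof of Theorem~\ref{thm:main} therefore applies unchanged.
\end{proof}
\end{document}
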